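\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Nonnegative Matrix Factorization and the Convergence Exponents of
I-Divergence Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we determine the possible speeds of the alternating
minimization algorithm for approximate Nonnegative Matrix Factorization (NMF)
in I-divergence. From every positive initial value the iterates converge, in
Hellinger distance, either geometrically or like a constant times
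$t^{-\alpha}$. We prove that the exponents $\alpha$ which occur are exactly
$1$ and the rational numbers in $(0,1/2]$, and that all of them occur with
inner size two. If the limit is an exact factorization, the exponents are
exactly $1/2$ and the rational numbers in $(0,1/4]$, and each occurs on an
open set of initial values. We also bound the denominator of $\alpha$ in terms
of the size of the problem, and show that $\alpha$ can be exponentially small
in that size. No assumption is made on the limit, which may have zero entries
or zero columns.
\end{abstract}

\section{Introduction}

Approximate Nonnegative Matrix Factorization (NMF) asks for the product of two
nonnegative matrices, of given inner size, that is closest to a given matrix.
For the I-divergence criterion the standard method is the multiplicative
algorithm of Lee and Seung \cite{ls}. Finesso and Spreij \cite{fs} derived its
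simultaneous version as an alternating minimization between two sets of
tensors. Their theorem~6.1 states that these tensors converge from every
positive initial value, and gives no rate. Its proof infers the Cauchy
property from square summability of the increments, which is not sufficient,
so we will prove the statement anew.

Much of the later work concerns modified updates, see \cite{lin}, or local
stability, see \cite{bbv}. Convergence of the iterates is obtained in
\cite{leplat} for updates kept away from zero, and in \cite{cs}, boundary
limits included, for the related entropic gradient method. Both papers use the
\L ojasiewicz method \cite{ama,ab}, which bounds the rate from above in terms
of an exponent that is in general unknown. Sharper results exist for analytic
gradient flows. Kurdyka, Mostowski and Parusi\'nski \cite{kmp} proved that a
convergent trajectory has a limiting direction. Choi and Hung \cite{ch} showed
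that, unless it converges exponentially, it does so like $t^{-\alpha}$ for a
rational $\alpha\in(0,1]$. Slow solutions with $1/\alpha$ an integer go back
to Adams and Simon \cite{as}.

Our purpose is to find exactly which exponents the NMF algorithm has. That an
exponent exists is a preliminary step, for which we adapt the ideas of
\cite{kmp,ch} to discrete time and to a singular state space. The main result,
theorem~\ref{thm:main}, excludes whole intervals of exponents and realizes
every remaining rational number. We know of no earlier result of this kind for
the algorithm. Arithmetic restrictions on \L ojasiewicz exponents are known
for plane curves \cite{gp}. Our examples with exact factorizations use the
idea of Shitov \cite{shitov} of encoding polynomial equations in a matrix with
free entries, together with the familiar device of repeated squaring, see
\cite{kollar}.

The plan is the following. Section~\ref{sec:problem} contains the statements.
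In section~\ref{sec:root} we rewrite the algorithm in terms of square roots
and estimate a single step. In section~\ref{sec:conv} we prove convergence and
the existence of the exponent. The restrictions on the exponent are derived in
section~\ref{sec:restr}, and in section~\ref{sec:constr} we construct orbits
which show that there are no others.

\section{Preliminaries and problem statement}\label{sec:problem}

For nonnegative arrays of equal size let
$D(M||N)=\sum(M\log\frac{M}{N}-M+N)$, and let $|\cdot|$ be the Euclidean norm.
Given an $m\times n$ probability matrix $P$ and an integer $k$, one minimizes
$D(P||Q_-Q_+)$ over the $m\times k$ probability matrices $Q_-$ and the row
stochastic $k\times n$ matrices $Q_+$. The general NMF problem reduces to this
one by scaling \cite{fs}. With $Q^t=Q_-^tQ_+^t$ the algorithm is
\begin{align}
Q_-^{t+1}(il)&=Q_-^t(il)\sum_j\frac{Q_+^t(lj)P(ij)}{Q^t(ij)},\label{eq:a1}\\
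Q_+^{t+1}(lj)&=Q_+^t(lj)\sum_i\frac{Q_-^t(il)P(ij)}{Q^t(ij)}
\Big/\sum_iQ_-^{t+1}(il).\label{eq:a2}
\end{align}
Initial values are always positive. Zero rows and columns of $P$ can be
deleted after the first step, so we suppose that there are none. The sequence
of tensors $\mathbf{Q}^t(ilj)=Q_-^t(il)Q_+^t(lj)$ is called an {\em orbit},
and $x^t$ denotes the entrywise square root of $\mathbf{Q}^t$.

\begin{prop}\label{prop:conv}
For every orbit $x^t$ has a limit $x^\infty$, and hence $Q^t$ has a limit
$Q^\infty$. Either $|x^t-x^\infty|=O(\lambda^t)$ for some $\lambda<1$, or
there are a rational $\alpha>0$ and a tensor $Z\ne0$ such that
\begin{equation}\label{eq:asym}
t^\alpha(x^t-x^\infty)\to Z,\qquad
t^{1+2\alpha}\big(D(P||Q^t)-D(P||Q^\infty)\big)\to
\frac{4\alpha^2}{1+2\alpha}|Z|^2.
\end{equation}
\end{prop}
The proof is given in section~\ref{sec:conv}. Taking marginals we see that
$Q_-^t$ converges, as do the rows of $Q_+^t$ that correspond to nonzero
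columns of $Q_-^\infty$. This is theorem~6.1 of \cite{fs}. In case
(\ref{eq:asym}) we call $\alpha$ the {\em exponent} of the orbit. Our problem
is to describe the set of exponents, as $P$, $k$ and the initial value vary.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(i)] The set of exponents of all orbits is
$\{1\}\cup(\mathbb{Q}\cap(0,\frac12])$. Each of these occurs with $k=2$.
\item[(ii)] The set of exponents of the orbits with $Q^\infty=P$ is
$\{\frac12\}\cup(\mathbb{Q}\cap(0,\frac14])$. Each of these occurs, for
suitable $P$ and $k\le\min\{m,n\}$, on a nonempty open set of initial values.
\item[(iii)] There is an absolute constant $C_0$ such that every exponent has
denominator at most $(2mn)^{C_0k(m+n)}$. For every integer $J\ge1$ the
exponent $1/(2^{J+1}-2)$ occurs as in (ii) with $m,n,k\le C_0J$.
\end{itemize}
\end{thm}
The proof is completed at the end of section~\ref{sec:constr}.

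\begin{remark}
{\em Thus the excess divergence either decays geometrically or is asymptotic
to a multiple of $t^{-\beta}$, where the possible $\beta$ are $3$ and the
rationals in $(1,2]$. For fixed $m,n,k$ only finitely many values occur,
whatever the entries of $P$.}
\end{remark}

We write $C,c$ for positive constants, which may change from line to line, and
$A\asymp B$ for $cB\le A\le CB$. Three standard tools will be used.

\medskip\noindent{\em Definable sets} \cite{dm}. Definable means globally
subanalytic. The class contains the semialgebraic sets and the graphs of
analytic functions on compact boxes, and is closed under first order
definitions. A definable subset of $\R$ is a finite union of points and
intervals. One can choose a point definably from each member of a definable
family of nonempty sets. Every accumulation point of a definable set is the
limit of a definable curve in it (curve selection). A definable function on
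$(0,1)$ is given near $0$ by a convergent Puiseux series.

\medskip\noindent{\em The splitting lemma} (Morse lemma with parameters). Let
$f(y,\zeta)$ be analytic, with $\nabla f(0)=0$ and invertible Hessian in $y$
at $0$. Then $y$ can be replaced with analytic coordinates $(y^+,y^-)$ such
that $f=|y^+|^2-|y^-|^2+\varphi(\zeta)$. Here $\varphi(\zeta)$ is the value of
$f(\cdot,\zeta)$ at its critical point near $0$. We say that $\varphi$ is
obtained by {\em eliminating} $y$.

\medskip\noindent{\em Quantifier elimination} \cite[theorem~14.16]{bpr}. If a
subset of $\R^2\times\R^N$ is described by sign conditions on real polynomials
of degree at most $d\ge2$, then its projection on $\R^2$ is described by sign
conditions on polynomials of degree $d^{O(N)}$.

\medskip\noindent We also note that for a nonincreasing sequence $\phi_t\ge0$
and $0<\vartheta<1$, comparison with an integral gives
\begin{equation}\label{eq:sum}
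\sum_{t\ge t_0,\ \phi_t>0}\frac{\phi_t-\phi_{t+1}}{\phi_t^\vartheta}
\le\frac{\phi_{t_0}^{1-\vartheta}}{1-\vartheta}.
\end{equation}

\section{Square root version of the problem}\label{sec:root}

\subsection{Setup}

Let $\cX$ be the manifold of positive $m\times k\times n$ tensors $x$ whose
slices $x_l=x(\cdot\,l\,\cdot)$ have rank one. We impose no normalization, and
$x^2$ is the entrywise square. Put
\[
Q(ij)=\sum_lx(ilj)^2,\qquad R(ij)=P(ij)/Q(ij),\qquad\Phi(x)=D(P||Q),
\]
with $R(ij)=0$ if $P(ij)=0$. For fixed $l$ write $x_l^2=\pi uv^\top$ with
probability vectors $u,v$, and let $a=Rv$, $b=R^\top u$ and
$\bar a=u^\top Rv$. One step of (\ref{eq:a1}), (\ref{eq:a2}) is the map
$x\mapsto x'$ given by
\begin{equation}\label{eq:upd}
x'(ilj)=x(ilj)\sqrt{a_ib_j/\bar a}.
\end{equation}
Multiplying $x$ by a positive number does not change $x'$.

The tangent vectors at $x_l$ are the entrywise products of $x_l$ with sums of
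a function of $i$ and a function of $j$. Projecting the ambient gradient
$2x(ilj)(1-R(ij))$ on them, we find the gradient along $\cX$,
\begin{equation}\label{eq:grad}
\grad\Phi(ilj)=-2x(ilj)\big((a_i-1)+(b_j-1)-(\bar a-1)\big).
\end{equation}
A {\em block} $B$ is a row of a slice, a column of a slice, or a whole slice.
Its {\em multiplier} $\mu_B$ is $a_i$, $b_j$ or $\bar a$ respectively, so that
$|x'_B|^2=\mu_B|x_B|^2$. On a sublevel set of $\Phi$ the matrix $R$ is bounded,
hence so are the multipliers, and the triangle inequality gives
\begin{equation}\label{eq:block}
|x_B|\,|\mu_B-1|\le C|(x'-x)_B|.
\end{equation}
The first assertion of the next lemma is a form of the Pythagorean rules of
\cite{fs}.

\begin{lem}\label{lem:basic}
For $x,w\in\cX$,
\begin{equation}\label{eq:major}
\Phi(w)\le\Phi(x)-D(x'^2||x^2)+D(x'^2||w^2).
\end{equation}
Moreover $\Phi(x')\le\Phi(x)-|x'-x|^2$, and $|\grad\Phi|\le C|x'-x|$ on
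sublevel sets.
\end{lem}
{\bf Proof.} Let $\mathbf{P}(ilj)=x(ilj)^2R(ij)$. The log-sum inequality gives
$\Phi(w)\le D(\mathbf{P}||w^2)$, with equality for $w=x$. The tensors
$\mathbf{P}$ and $x'^2$ have the same $(i,l)$ and $(l,j)$ marginals, and
$\log w^2$ is a sum of a function of $(i,l)$ and a function of $(l,j)$. So
$D(\mathbf{P}||w^2)-D(x'^2||w^2)$ does not depend on $w$, and (\ref{eq:major})
follows. For the second assertion take $w=x'$ and use
$D(y^2||z^2)\ge(y-z)^2$. The third follows from (\ref{eq:grad}) and
(\ref{eq:block}).\qed

\subsection{Local coordinates}\label{sub:chart}

Let $x^*$ be in the closure of $\cX$, with $\Phi(x^*)<\infty$. Call the slice
$l$ {\em live} if $x_l^*\ne0$ and {\em dead} otherwise. We assume that
(\ref{eq:grad}) vanishes at $x^*$ for the live slices. Then the nonzero blocks
of $x^*$ have multiplier one. Since also $|x'_l|\le C|x_l|$, we have
$x'\to x^*$ as $x\to x^*$.

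For a live slice write $x_l^*=\bar u\bar v^\top$, with $\bar u,\bar v\ge0$ and
$|\bar v|=1$. We parametrize the nearby rank one matrices as
\[
x_l=(\bar u+p)(\bar v+q/|\bar u|)^\top,\qquad q\perp\bar v,
\]
and identify $\xi_l=(p,q)$ isometrically with the linear part
$p\bar v^\top+\bar uq^\top/|\bar u|$. For a dead slice we take $\xi_l=x_l$, an
element of the space of all $m\times n$ matrices. Thus $\xi$ ranges over a
linear space $\cV$ of tensors, and $x=X(\xi)=x^*+\xi+O(|\xi|^2)$ with $X$
polynomial. Near $x^*$ the set $\cX$ corresponds to a {\em cone}
$\cK\subset\cV$. It is defined by $p_i>0$ where $\bar u_i=0$, by $q_j>0$ where
$\bar v_j=0$, and by the dead slices being positive of rank one.

The function $f(\xi)=\Phi(X(\xi))-\Phi(x^*)$ is analytic near $0$ in $\cV$. It
is even in each dead entry, so $\nabla f(0)=0$. We write $f_d$ for its
homogeneous part of degree $d$. For $\xi\in\cK$ let $g$ be the gradient of $f$
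along $\cK$, let $\xi'$ be the update of $\xi$, and put
\[
r=|\xi|,\qquad\theta=\xi/r,\qquad\sigma=|\xi'-\xi|,\qquad
E=\langle g,\xi\rangle=\sum_dd\,f_d.
\]
A prime will always denote evaluation at $\xi'$. For small $r$,
lemma~\ref{lem:basic} yields
\begin{equation}\label{eq:desc}
f'\le f-\sigma^2/2,\qquad|g|\le C\sigma.
\end{equation}
Short steps obey more precise estimates. Let
$h=\langle\xi'-\xi,\theta\rangle$ and $\nu=|\xi'-\xi-h\theta|$.

\begin{lem}\label{lem:step}
Let $\xi\to0$ in $\cK$ with $\sigma=O(r^2)$, and put $\eps=r^{1/4}$. Then
\begin{align}
\langle g,\theta\rangle&=-4h+O(\eps\sigma),\label{eq:s1}\\
|g-\langle g,\theta\rangle\theta|&=O(\nu+\eps\sigma),\label{eq:s2}\\
f'&\le f-4h^2-\nu^2+O(\eps\sigma^2).\label{eq:s3}
\end{align}
\end{lem}
{\bf Proof.} Let $\Delta=x'-x$. Up to errors $O(r\sigma)$ we have
$\Delta=\xi'-\xi$, $\grad\Phi=g$ and $r'-r=h$. If the entries of $x$ on an
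index set $I$ are below $r^{5/4}$, then $x^*$ vanishes on $I$, whence
\begin{equation}\label{eq:small}
|\theta_I|=O(\eps),\qquad|\Delta_I|\le\nu+O(\eps\sigma).
\end{equation}
Call an index large if $x(ilj)\ge r^{3/2}$ and small otherwise. At a large
index the three multipliers are $1+O(\sigma/x(ilj))$ by (\ref{eq:block}), and
$\sigma/x(ilj)=O(\eps)$. Expanding (\ref{eq:upd}) and comparing with
(\ref{eq:grad}), we get $g+4\Delta=O(\eps\sigma)$ there. At small indices
$\theta=O(\eps)$. This proves (\ref{eq:s1}).

Consider a small index and a block $B$ containing it. If $|x_B|\ge r^{5/4}$,
then $x(ilj)|\mu_B-1|=O(\eps\sigma)$ by (\ref{eq:block}). Otherwise this
quantity is $O(\nu+\eps\sigma)$ by (\ref{eq:block}) and (\ref{eq:small}). So
$g+4\Delta=O(\nu+\eps\sigma)$ at all indices, which gives (\ref{eq:s2}).

Next let $\lambda=r'/r$ and $\tilde\xi=\xi'/\lambda\in\cK$. Since
$|\lambda-1|\le\sigma/r=O(r)$, the product form of the parametrization shows
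that corresponding entries of $w=X(\tilde\xi)$ and $x'$ have ratio $1+O(r)$.
We use $D(y^2||z^2)=2(y-z)^2(1+O(|y/z-1|))$ for these entries, and for those
of $x'$ and $x$ at large indices. This gives
\begin{align*}
D(x'^2||w^2)&=2h^2+O(r\sigma^2),\\
D(x'^2||x^2)&\ge|\Delta|^2+|\Delta_{\rm large}|^2-O(\eps\sigma^2)
\ge\sigma^2+h^2-O(\eps\sigma^2),
\end{align*}
where the last step uses (\ref{eq:small}). As $\sigma^2=h^2+\nu^2$,
(\ref{eq:major}) yields $f(\tilde\xi)\le f-\nu^2+O(\eps\sigma^2)$.

Finally write $f(\lambda\xi)=\lambda^2f(\xi)+(\lambda-1)H(\xi,\lambda)$. The
function $H$ is analytic, of order at least three in $\xi$, and
$H(\xi,1)=E-2f$. Hence $H(\tilde\xi,\lambda)=E-2f+O(r^2\sigma)$ and
\[
f'=f(\lambda\tilde\xi)\le
f+(\lambda-1)^2f+(\lambda-1)E-\nu^2+O(\eps\sigma^2).
\]
Here $2f=E+O(r^3)=O(r^3)$, so $(\lambda-1)^2f=O(r\sigma^2)$, while
$(\lambda-1)E=-4h^2+O(\eps\sigma^2)$ by (\ref{eq:s1}).\qed

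\subsection{Two lemmas on definable functions}

The following are versions of Kurdyka's inequality \cite{kur} and of the
finiteness of the characteristic exponents of \cite{kmp}.

\begin{lem}\label{lem:loj}
Let $\phi>0$ and $s\ge0$ be definable functions on a bounded definable set,
such that $|d\phi|\le s\,|d\gamma|$ along every definable $C^1$ curve $\gamma$
in the set. Then, for some $\vartheta\in(0,1)$, we have $s\ge\phi^\vartheta$
wherever $\phi$ is small enough.
\end{lem}
{\bf Proof.} We may assume that $\phi$ takes all small positive values $y$.
Let $s_0(y)$ be the infimum of $s$ on $\{\phi=y\}$, and choose $\gamma(y)$
definably in this set with $s(\gamma(y))\le s_0(y)+y$. Since $\gamma$ is
bounded, $|d\gamma/dy|=O(y^{\beta-1})$ for some $\beta\in(0,1)$. Therefore
$s_0(y)\ge cy^{1-\beta}-y$, and any $\vartheta\in(1-\beta,1)$ will do.\qed

\begin{lem}\label{lem:char}
Let $f$ be analytic with $f(0)=0$ and $\nabla f(0)=0$. Let $\cK$ be a
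semialgebraic cone which is a manifold, and define $r,g,E$ as above. For
$M\ge1$ put
\[
Y=\{\xi\in\cK:\ \max(f,E)>0,\ r|g|\le M\max(f,E)\}.
\]
There are a finite set $L$ of rationals in $\{2\}\cup[3,\infty)$ and a
rational $\delta\in(0,\frac14]$ such that, near $0$, $Y$ is the disjoint union
of definable sets $Y_\kappa$, $\kappa\in L$, on which
\begin{equation}\label{eq:char}
f\asymp r^\kappa,\qquad E/f=\kappa+O(r^\delta).
\end{equation}
\end{lem}
{\bf Proof.} Let $r\mapsto r\theta(r)$ be a definable curve in $Y$ tending to
$0$. Then $r\,d\theta/dr\to0$, so $r\,df/dr=E+o(\max(f,E))$. This excludes
that $f$ is zero or negative along the curve, for then the right hand side
would be positive and the left hand side would not. Hence $f\sim cr^\kappa$
for a rational $\kappa\ge2$, and $E/f\to\kappa$. Since $E-2f=O(r^3)$, either
$\kappa=2$ or $\kappa\ge3$.

By curve selection, $f>0$ and $E/f$ is bounded on $Y$ near $0$, and the set
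$L$ of limit values of $E/f$ consists of such rationals. Being definable, $L$
is finite. The supremum of ${\rm dist}(E/f,L)$ for given $r$ is definable and
tends to zero, so it is $O(r^\delta)$. Let $Y_\kappa$ be the part of $Y$ where
$\kappa$ is the nearest element of $L$. If $f/r^\kappa$ accumulated at $0$ or
$\infty$ on $Y_\kappa$, it would do so along a definable curve, contrary to
the first paragraph.\qed

\section{Convergence properties}\label{sec:conv}

An orbit that is not eventually constant is said to have {\em order} $\kappa$
if $\Phi(x^t)-\Phi(x^\infty)\asymp|x^t-x^\infty|^\kappa$. The following proof
shows that the order exists, that $\kappa=2$ is the geometric case, and that
otherwise
\begin{equation}\label{eq:ak}
\alpha=1/(\kappa-2).
\end{equation}
{\bf Proof of proposition~\ref{prop:conv}.} {\em Step 1: the limit.} Let
$\Phi_\infty=\lim\Phi(x^t)$ and $\phi_t=\Phi(x^t)-\Phi_\infty$. If some
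$\phi_t$ is zero, the orbit is eventually constant. Otherwise apply
lemma~\ref{lem:loj} to $\Phi-\Phi_\infty$ and $s=C|x'-x|$ on the set
$\{x\in\cX:|x|=1,\ \Phi_\infty<\Phi\le\Phi(x^0)\}$. The logarithms in $\Phi$
have their arguments in a compact subset of $(0,\infty)$ there, so $\Phi$ is
definable. With lemma~\ref{lem:basic} we get
$|x^{t+1}-x^t|\le C(\phi_t-\phi_{t+1})/\phi_t^\vartheta$. By (\ref{eq:sum})
the orbit converges and $|x^t-x^\infty|\le C\phi_t^{1-\vartheta}$.

Since $\grad\Phi(x^t)\to0$, we can use the coordinates of
subsection~\ref{sub:chart} with $x^*=x^\infty$. From now on $t$ is large.
Along the orbit $\sigma^2\le2f$ and $f\ge cr^{p_0}$, where
$p_0=1/(1-\vartheta)$.

\medskip\noindent{\em Step 2: the order.} Let
$S=\{f>0,\ r\sigma\le2(p_0+2)f\}$. By (\ref{eq:desc}), $S\subset Y$ for a
suitable $M$. Put $S_\kappa=S\cap Y_\kappa$ and $F_p=f/r^p$. At an iterate
outside $S$ we have $0<f'/f\le1-(p_0+2)\sigma/r$. As $r'\ge r-\sigma$,
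Bernoulli's inequality gives
\begin{equation}\label{eq:off}
F_p'\le(1-\sigma/r)F_p\qquad\mbox{outside }S,\quad0\le p\le p_0+1.
\end{equation}
Since $F_{p_0+1}\to\infty$, the orbit visits $S$ infinitely often. Let
$\kappa$ be the least element of $L$ for which $S_\kappa$ is visited
infinitely often. Then $\kappa\le p_0$.

Choose $p\in(\kappa,\kappa+1)$ below all larger elements of $L$. Once the
inequality $F_p\le2$ holds, it persists. Indeed, if $F_p\le1$, then
$\sigma=o(r)$ and so $F_p'\le2$. If $1<F_p\le2$, the iterate is outside $S$ by
(\ref{eq:char}), and (\ref{eq:off}) applies. But $F_p\to\infty$ along the
visits to $S_\kappa$. Hence $F_p>2$ eventually, and all late visits to $S$ are
visits to $S_\kappa$.

Write $F=F_\kappa$, and let $F\ge c_1>0$ on $S_\kappa$. If $F<c_1$ at a late
time, then by (\ref{eq:off}) the orbit never returns to $S$. So $F\ge c_1$
eventually. If $\kappa=2$, then $f\asymp r^2$ and
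$Cr\sigma\ge E=2f+O(r^3)\ge f$. Thus $\sigma^2\ge cf$, and by (\ref{eq:desc})
both $f$ and $r$ decay geometrically. We assume henceforth that $\kappa\ge3$.

\medskip\noindent{\em Step 3: the direction.} Put $\tau=f/r^2$. On $S_\kappa$
we have $\tau=O(r)$ and $\sigma=O(r\tau)$, so lemma~\ref{lem:step} applies.
Together with (\ref{eq:char}) it gives $h=-\frac\kappa4r\tau(1+O(r^\delta))$
and
\begin{equation}\label{eq:on}
\frac{r'}{r}=1-\frac\kappa4\tau+O(r^\delta\tau),\qquad
\frac{f'}{f}\le1-\frac{\kappa^2}4\tau-\frac{\nu^2}f+O(r^\delta\tau).
\end{equation}
Hence $\log F'-\log F\le-\nu^2/f+O(r^\delta\tau)$ at the iterates in $S$.
Define
\[
\rho=r^{\delta/4},\qquad G=\log F+\rho^2,\qquad s=r\nu/f+\rho.
\]
On $S_\kappa$ we have $\rho^2-\rho'^2\asymp\rho^2\tau$, which dominates
$r^\delta\tau$. Using (\ref{eq:off}) for the other iterates, we obtain
\begin{equation}\label{eq:G}
G-G'\ge c\tau s^2\ \mbox{ in }S,\qquad
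G-G'\ge\sigma/(2r)\ \mbox{ outside }S.
\end{equation}
As $G$ is bounded below, it decreases strictly to a limit $G_\infty$. So $F$
has a limit $F_\infty\in(0,\infty)$, and the order is $\kappa$. Moreover
$\sigma/r$ is summable over the times spent outside $S$.

Regard $S_\kappa\cap\{G>G_\infty\}$ as a bounded set of pairs $(\theta,\rho)$.
Along curves in it, (\ref{eq:char}) and (\ref{eq:s2}) give
\[
|dG|=\Big|\Big(\frac Ef-\kappa\Big)\frac{dr}r
+\frac rf\langle g,d\theta\rangle+2\rho\,d\rho\Big|
\le Cs\,(|d\theta|+|d\rho|).
\]
By lemma~\ref{lem:loj}, $s\ge c(G-G_\infty)^{\vartheta_1}$ for some
$\vartheta_1\in(0,1)$. At the iterates in $S$ we therefore have
\[
|\theta'-\theta|\le C\nu/r\le C\tau s
\le C(G-G')/(G-G_\infty)^{\vartheta_1},
\]
which is summable by (\ref{eq:sum}). Outside $S$ we use
$|\theta'-\theta|\le2\sigma/r$. So $\theta$ has a limit $\theta_\infty$.

\medskip\noindent{\em Step 4: the rate.} Let $y=r^{2-\kappa}$, so that
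$y\tau=F$, and let $K=\kappa(\kappa-2)F_\infty/4$. In $S$, (\ref{eq:on}) gives
$y'-y=K+o(1)$. Outside $S$ we have $\tau\le\sigma/r$, so both $y'-y$ and $K$
are $O(y\sigma/r)$. Thus $y_{t+1}=(1+\eta_t)y_t+K+o(1)$ with
$\sum|\eta_t|<\infty$. Dividing by the partial products of the $1+\eta_t$,
which have a positive limit, we find $y_t/t\to K$.

With $\alpha$ as in (\ref{eq:ak}) this says $r\sim(Kt)^{-\alpha}$, and so
$Z=K^{-\alpha}\theta_\infty$. Finally
$f=Fr^2/y\sim4|Z|^2t^{-1-2\alpha}/(\kappa(\kappa-2))$, and
$\kappa(\kappa-2)=(1+2\alpha)/\alpha^2$.\qed

\section{Restrictions on the exponent}\label{sec:restr}

In this section we fix an orbit of order $\kappa\ge3$. All estimates are taken
along its visits to $S_\kappa$, where
\begin{equation}\label{eq:vis}
f\asymp r^\kappa,\qquad E=(\kappa+o(1))f,\qquad\sigma=O(r^{\kappa-1}).
\end{equation}
The first gap comes from the fact that the quadratic part of $f$ is negligible
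there, even in the presence of dead slices.

\begin{lem}\label{lem:f2}
It holds that $f_2=O(r^4)+o(f)$.
\end{lem}
{\bf Proof.} Let $A$ be the Hessian of $f$ at $0$ in the live variables
$\xi_{\rm live}$, and let $\Gamma(ij)=R(ij)-1$, evaluated at $x^\infty$. Since
$\Phi$ depends on the dead entries through their squares,
\[
f_2=\tfrac12\langle A\xi_{\rm live},\xi_{\rm live}\rangle
-\sum_{l\ \rm dead}\pi_l\,u_l^\top\Gamma v_l.
\]
For a fixed symmetric matrix $N$, diagonalization gives
\begin{equation}\label{eq:sym}
|w^\top Nw|\le C|Nw|^2.
\end{equation}
The live part of $g$ is $A\xi_{\rm live}+O(r^2)$, so the first term of $f_2$
is $O(\sigma^2+r^4)$.

Fix a dead slice. Let $w=(u,v)$ and
$N=\left(\begin{smallmatrix}0&\Gamma\\\Gamma^\top&0\end{smallmatrix}\right)$,
so that $w^\top Nw=2u^\top\Gamma v$. The vector of multipliers $\mu=(a,b)$
satisfies $\mu_i-1=(Nw)_i+O(r)$. With $\eta=r+(\sigma^2/\pi)^{1/3}$,
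inequality (\ref{eq:block}) gives $w_i(\mu_i-1)^2\le C\eta^3$. Let
$I=\{i:w_i\le\eta\}$ and let $J$ be its complement. It follows that
\[
w_i(Nw)_i=O(\eta^2)\quad(i\in I),\qquad(Nw)_i=O(\eta)\quad(i\in J).
\]
In particular $N_{JJ}w_J=(Nw)_J-N_{JI}w_I=O(\eta)$. In the identity
\[
w^\top Nw=w_J^\top N_{JJ}w_J+2w_I^\top(Nw)_I-w_I^\top N_{II}w_I
\]
every term is then $O(\eta^2)$, the first by (\ref{eq:sym}) for the finitely
many matrices $N_{JJ}$. Since $\pi\le r^2$, the slice contributes
$O(\pi\eta^2)=O(r^4+r^{2/3}\sigma^{4/3})$ to $f_2$. By (\ref{eq:vis}) and
$\kappa>2$, both $\sigma^2$ and $r^{2/3}\sigma^{4/3}$ are $o(r^\kappa)$.\qed

\begin{prop}\label{prop:gap}
No orbit has order in $(3,4)$. No orbit with $Q^\infty=P$ has order $3$ or
order in $(4,6)$.
\end{prop}
{\bf Proof.} If $\kappa<4$, lemma~\ref{lem:f2} gives
$E-3f=-f_2+O(r^4)=o(f)$, so $\kappa=3$.

Let now $Q^\infty=P$, so that $f\ge0$ on a full neighborhood of $0$ in $\cV$.
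If a nonnegative analytic function $\psi$ has no terms of degree below an even
number $d$, then
\begin{equation}\label{eq:pos}
\psi_d\ge0,\qquad\psi_{d+1}^2\le C\psi_d\,r^{d+2}.
\end{equation}
Indeed, for unit vectors $\theta$ and $C$ large the quadratic
$\psi_d(\theta)+\lambda\psi_{d+1}(\theta)+C\lambda^2$ is nonnegative for all
real $\lambda$. If $\kappa=3$, then $f_2=o(r^3)$, hence $f_3=o(r^3)$ by
(\ref{eq:pos}). This contradicts $f\asymp r^3$.

Suppose that $\kappa<6$. Write $f=q+\tilde f$, where $q$ is the sum of the
$x(ilj)^2$ with $l$ dead and $P(ij)=0$. Then $\tilde f$ is an analytic
function of $\xi_{\rm live}$ and of the vector $z$ of squares of the other
dead entries. Being a divergence, it is nonnegative for small $z$ of any sign.
Eliminating the live variables in the range of $A$, we get
$\tilde f=|y|^2+\psi(\xi_0,z)$, with $\xi_0\in\ker A$ and $\psi\ge0$. The
Hessian of $\psi$ in $\xi_0$ vanishes at $0$. By nonnegativity, $\psi$ then
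has no linear terms, no terms bilinear in $(\xi_0,z)$, and no cubic terms in
$\xi_0$ alone. As a function of $\xi_0$ and the dead entries it is therefore
$\psi_4+\psi_5+O(r^6)$.

The Euler vector field of the coordinates $(y,\xi_0,\xi_{\rm dead})$ differs
from $\xi$ by $O(r^2)$, in live directions only. So the derivative of $f$
along it is $E+O(r^2\sigma)=(\kappa+o(1))f$. With $\tilde q=q+|y|^2\ge0$ we
obtain
\[
f=\tilde q+\psi_4+\psi_5+o(f),\qquad
\kappa f=2\tilde q+4\psi_4+5\psi_5+o(f).
\]
Hence $3\tilde q+\psi_4=(5-\kappa+o(1))f$ and $\psi_4=O(f)$. By (\ref{eq:pos}),
$\psi_5=o(f)$. The two equations now give $\kappa\le4$.\qed

\begin{prop}\label{prop:den}
The denominator of $\alpha$ is at most $(2mn)^{O(k(m+n))}$. In particular only
finitely many orders occur for given $m,n,k$.
\end{prop}
{\bf Proof.} For $M$ large and $r_0$ small, the set
$\{\xi\in\cK:r<r_0,\ E>0,\ r|g|\le ME\}$ contains the late visits to
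$S_\kappa$, and it is contained in $Y$. Write each dead slice as a scalar
times the product of two unit vectors. Then $\xi$ is described by $O(k(m+n))$
variables. In these, $r^2$, $E$ and $|g|^2$ are rational functions of degree
$O(mn)$, with a power of $\prod_{P(ij)>0}Q(ij)$ as denominator. By quantifier
elimination the image $\Sigma$ of the set under $(r^2,E)$ is described by
nonzero polynomials of degree at most $d=(2mn)^{O(k(m+n))}$.

By (\ref{eq:char}), $\Sigma$ lies in finitely many zones
$E\asymp r^{\kappa'}$, $\kappa'\in L$, which are disjoint for small $r$. It
meets the zone of $\kappa$ for arbitrarily small $r$, and so does its
boundary. Thus one of the polynomials vanishes along a sequence with $r\to0$
and $E\asymp r^\kappa$. Two of its monomials $r^{2i}E^j$ must then have the
same order in $r$. So $\kappa=2i/j$ with $1\le i,j\le d$, and
$\alpha=j/(2i-2j)$.\qed

\section{Orbits with a prescribed exponent}\label{sec:constr}

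\subsection{A trapping lemma}

Both constructions lead to the following situation. A family of tensors is
mapped into itself by the algorithm. It has local analytic coordinates
$(\eta,w)$, in which distances are comparable to those between tensors. Up to
an additive constant and a positive factor, $\Phi$ is an analytic function
$f(\eta)$ with $f(0)=0$ and $\nabla f(0)=0$. The length $\sigma$ of the step
satisfies $|\nabla f|\le C\sigma$ by lemma~\ref{lem:basic}.

We need to allow shortened steps. A {\em move}, from a point with $f>0$, is a
displacement of length at most $C\chi\sigma$ which lowers $f$ by at least
$c\chi\sigma^2$, where $0<\chi\le1$ and $\chi\sigma^2\le Cf$. Its length is
thus $O(\sqrt f)$. If $\hat f$ is the positive part of the new value of $f$,
then
\begin{equation}\label{eq:move}
\chi\sigma^2\le C(f-\hat f).
\end{equation}
A step of the algorithm from $f>0$ to $f'\ge0$ is a move with $\chi=1$. By
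lemma~\ref{lem:loj}, $\sigma\ge cf^\vartheta$. So by (\ref{eq:move}) and
(\ref{eq:sum}) a sequence of moves has total length $O(f^{1-\vartheta})$, with
$f$ evaluated at its start. If it starts close to the origin, it stays close.

\begin{lem}\label{lem:trap}
Given $\kappa>2$, there are $p_1,p_2$ arbitrarily close to $\kappa$, with
$2<p_1<\kappa<p_2$, such that the following holds near the origin. Moves
preserve each of the inequalities $f<2|\eta|^{p_1}$ and $f<2|\eta|^{p_2}$, and
an orbit on which
\begin{equation}\label{eq:trap}
2|\eta|^{p_2}\le f<2|\eta|^{p_1}
\end{equation}
at all times has order $\kappa$.
\end{lem}
{\bf Proof.} Apply lemma~\ref{lem:char} to $f(\eta)$ on the whole space, with
$M$ large, and take $p_1,p_2<\kappa+1$ outside $L$. Let $p$ be one of them. If
$f\le|\eta|^p$, a move has length $o(|\eta|)$ and ends at a point with
$f<2|\eta|^p$. If $|\eta|^p<f<2|\eta|^p$, then $\eta\notin Y$, so
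$\sigma\ge cMf/|\eta|$. The relative decrease of $f$ is then at least
$cM\chi\sigma/|\eta|$, which exceeds that of $|\eta|^p$.

Where $f>0$ we have $|\eta||\nabla f|\ge f$, by (\ref{eq:char}) on $Y$ and by
definition outside $Y$. So (\ref{eq:trap}) gives $\sigma\ge cf^{1-1/p_2}$.
Hence $f\to0$ and $\eta\to0$, and by (\ref{eq:sum}) the distance to the limit
is at most $Cf^{1/p_2}$. This distance is also at least
$c|\eta|\ge cf^{1/p_1}$. The order therefore lies in $[p_1,p_2]$. By
proposition~\ref{prop:den} it equals $\kappa$ if this interval is short
enough.\qed

\subsection{Inner size two}\label{sub:two}

A {\em network} consists of finitely many row vertices $i$, column vertices
$j$ and weights $P^+_{ij},P^-_{ij}\ge0$. Its {\em energy} is the following
function of real variables $z$ attached to the vertices,
\begin{align*}
&\mathcal{E}(z)=\sum_{ij}\big(P^+_{ij}\phi_+(z_i-z_j)
+P^-_{ij}\phi_-(z_i-z_j)\big),\\
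&\phi_+(y)=-\log\frac{2+e^y}3,\qquad\phi_-(y)=-\log(2-e^y).
\end{align*}
A network without isolated vertices defines an NMF problem with $k=2$. Scale
the weights to have sum one, and let $p_i$ and $q_j$ be the total weights at
$i$ and $j$. With signs $\epsilon,\epsilon',l\in\{\pm1\}$, put
$P((i,\epsilon),(j,\epsilon'))=P^{\epsilon\epsilon'}_{ij}/2$ and consider the
family
\[
Q_-((i,\epsilon),l)=\frac{p_i(1+\epsilon lu_i)}4,\qquad
Q_+(l,(j,\epsilon'))=\frac{q_j(1+\epsilon'lv_j)}2,
\]
where now $u_i,v_j\in(-1,1)$. The product has entries
$p_iq_j(1+\epsilon\epsilon'u_iv_j)/4$. For $u_i=e^{z_i}/\sqrt2$ and
$v_j=e^{-z_j}/\sqrt2$ we thus have $\Phi=\mathcal{E}+{\rm const}$.
Substitution in (\ref{eq:a1}), (\ref{eq:a2}) shows that the family is
invariant, with
\begin{equation}\label{eq:uv}
u_i'=u_i-\frac{1-u_i^2}{p_i}\frac{\partial\Phi}{\partial u_i},\qquad
v_j'=v_j-\frac{1-v_j^2}{q_j}\frac{\partial\Phi}{\partial v_j}.
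\end{equation}

Single out row vertices $0,\dots,d$ as {\em terminals}. Call the network
{\em regular} if $\nabla\mathcal{E}(0)=0$ and the Hessian at $0$ in the other
variables is invertible. Eliminating these gives the {\em reduced energy}, a
function of $\zeta=(z_1-z_0,\dots,z_d-z_0)$.

\begin{lem}\label{lem:jets}
Let $N\ge3$. Every polynomial in $\zeta$ with terms of degrees $2,\dots,N$ is
the Taylor polynomial of degree $N$ of the reduced energy of a regular network
without isolated vertices.
\end{lem}
{\bf Proof.} We first allow isolated terminals. Let $\cC_d$ be the set of the
Taylor polynomials so obtained. It is a convex cone, because weights can be
scaled and networks can be joined at their terminals. The collection of these
cones is stable under adding and renumbering terminals. It is also stable
under eliminating terminals in which the Hessian is invertible, regularity
being preserved by the Schur complement formula. These operations are
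continuous on Taylor polynomials, so the closures $\bar\cC_d$ have the same
properties. A dense convex subset of a finite dimensional space is the whole
space. It therefore suffices to obtain all polynomials in $\bar\cC_d$.

We have $3\phi_+=-y-\frac13y^2+O(y^3)$ and $\phi_-=y+y^2+O(y^3)$, while
$\phi=3\phi_++\phi_-=\frac23y^2+\frac{26}{27}y^3+O(y^4)$. Consider the two
regular networks, with column variables $z,\tilde z$, whose energies are
\begin{align*}
&\phi(z_1-z)+2\phi(z_0-z),\\
&3\phi_+(z_1-z)+\phi_-(z_0-z)+3\phi_+(z_0-\tilde z)+\phi_-(z_1-\tilde z).
\end{align*}
With $y=z_1-z_0$ their reduced energies are
\[
U(y)=\tfrac49y^2+\tfrac{52}{243}y^3+O(y^4),\qquad V(y)=-y^2+O(y^3).
\]
Place $K$ copies of the first network in series and multiply the weights by
$K$. The Hessian in the intermediate terminals is a nonzero multiple of the
Dirichlet Laplacian of a path, and the critical point has equal increments. So
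the reduced energy is $K^2U(y/K)$, which tends to $\frac49y^2$. In the same
way $V$ yields $-y^2$. The forms $(z_i-z_{i'})^2$ span the quadratic forms in
$\zeta$, so $\bar\cC_d$ contains all quadratic forms.

Next observe that eliminating $(y,\lambda)$ from
$\varphi(\zeta,y)+\lambda(y-H(\zeta))$, where $H(0)=0$, is always possible and
gives $\varphi(\zeta,H(\zeta))$. For linear $H$ the added term is quadratic.
Hence $\bar\cC_d$ contains the Taylor polynomial of
$\eps^{-3}(U(\eps H)-\frac49\eps^2H^2)$ for all $\eps>0$, and in the limit it
contains $H^3$. Cubes of linear forms span the cubic forms, and $H$ may be
replaced with $-H$, so all cubic forms are obtained. We may now take
$H=\zeta_i\zeta_{i'}$. By induction on the degree this produces every
monomial, with either sign.

Finally, joining the networks of $|\zeta|^2$ and $-|\zeta|^2$ to a given one
leaves no terminal isolated and does not change the Taylor polynomial.\qed

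The orbits we look for may be unstable. We find them by a topological argument
in the spirit of Wa\.zewski's principle.

\begin{prop}\label{prop:two}
For $\kappa=3$ and for every rational $\kappa\ge4$ there is an orbit of order
$\kappa$ with $k=2$.
\end{prop}
{\bf Proof.} {\em The function.} Let first $\kappa=3+a/b$, with integers
$a>b\ge1$. On the half space $s>0$ write
$\zeta=(s,s\gamma_1,\dots,s\gamma_a,s\lambda_2,\dots,s\lambda_a)$, and put
$\mu_j=\gamma_j-\gamma_1\gamma_{j-1}$. Then
\[
\varphi=s^3\Big(\sum_{j=2}^a\lambda_j\mu_j+s\gamma_{a-b}-\gamma_a\Big)
\]
is a polynomial in $\zeta$ with terms of degrees $3$ and $4$. We have
\begin{equation}\label{eq:gam}
\gamma_j=\gamma_1^j+\sum_{i=2}^j\gamma_1^{j-i}\mu_i.
\end{equation}
Substitute this for $\gamma_{a-b}$ and $\gamma_a$, and let $\tilde\lambda_j$
be the resulting coefficient of $\mu_j$ in the bracket. It differs from
$\lambda_j$ by a polynomial in $s,\gamma_1$. With
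$\omega^\pm=(\tilde\lambda\pm\mu)/2$ and
$\omega=(\gamma_1,\omega^+,\omega^-)$, the pair $(s,\omega)$ is a system of
coordinates on the half space, and
\[
\varphi=s^3\big(|\omega^+|^2-|\omega^-|^2+s\gamma_1^{a-b}-\gamma_1^a\big)
=s^3\big(|\omega^+|^2-|\omega^-|^2\big)+s^\kappa\psi(\varsigma).
\]
Here $\varsigma=\gamma_1s^{-1/b}$ and
$\psi(\varsigma)=\varsigma^{a-b}-\varsigma^a$. The function $\psi$ vanishes at
$0$ and $1$, and attains its maximum $\psi_*>0$ over $[0,1]$ at an interior
point $\varsigma_*$.

Fix an integer $N>\kappa+1$ and take a network for $\varphi-s^N$ from
lemma~\ref{lem:jets}. By the splitting lemma its energy is
\[
f=|y^+|^2-|y^-|^2+\varphi-s^N+O(|\zeta|^{N+1}).
\]
We are in the situation of lemma~\ref{lem:trap}, with $\eta=(\zeta,y^+,y^-)$
and $w=z_0$, and we choose $p_1>3$. In the sector $s>0$, $|\omega|\le1$ we
have $|\zeta|\asymp s$, so for small $s$ the last two terms have a negative
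sum.

\medskip\noindent{\em The stopped algorithm.} On our family the last term of
(\ref{eq:major}) is a convex function of the parameters $(u,v)$ of $w$, and it
vanishes at $w=x'$. So performing a fraction $\chi$ of the step (\ref{eq:uv})
lowers $f$ by at least $c_0\chi\sigma^2$, for some $c_0>0$. Let $T$ perform
the fraction $\chi=\min\{1,\max(f,0)/(c_0\sigma^2)\}$, and let it fix the
points with $\sigma=0$. The map $T$ is continuous. It fixes the points with
$f\le0$ and is a move elsewhere. If it ends at a point with $f>0$, it is a
full step of the algorithm.

For small $s_0>0$ let $\mathcal{D}$ be the compact cell defined by $s=s_0$,
$w=0$, $y^+=0$, $\omega^+=0$ and
\[
0\le\varsigma\le1,\qquad s_0^3|\omega^-|^2\le\psi_*s_0^\kappa,\qquad
|y^-|^2\le\psi_*s_0^\kappa.
\]
Then $f<0$ on the boundary of $\mathcal{D}$, and
$f\le\psi_*s_0^\kappa<2|\eta|^{p_1}$ on $\mathcal{D}$. By lemma~\ref{lem:trap}
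the inequality $f<2|\eta|^{p_1}$ holds on all the sets $T^t\mathcal{D}$.

We claim that these sets stay in the sector. Before and after a full step,
$|y^\pm|\le C\sigma\le C\sqrt f=o(|\eta|)$, with $\sigma$ and $f$ taken before
the step. Also $y^\pm=o(|\eta|)$ on $\mathcal{D}$. So every move made in the
sector starts at a point with $|\eta|\asymp s$ and $f\le Cs^{p_1}$. It changes
$s$ by $o(s)$, and $\omega$ by $O(\chi\sigma/s)=o(1)$. If
$\frac12\le|\omega|\le1$, then $|\partial f/\partial\omega|\ge cs^3$, and thus
$\sigma\ge cs^2$. By (\ref{eq:move}) the change of $\omega$ is then at most
\[
C(f-\hat f)/s^3\le C(f-\hat f)/f^{3/p_1}.
\]
By (\ref{eq:sum}) the sum of these changes tends to zero with $s_0$. Since
$\omega=o(1)$ on $\mathcal{D}$, the norm $|\omega|$ never exceeds $\frac34$,
and the claim follows.

\medskip\noindent{\em The orbit.} The map
$\Psi=(y^-,\omega^-,\varsigma-\varsigma_*)$ sends $\mathcal{D}$
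homeomorphically onto a convex body with $0$ in its interior. The continuous
map $\Psi\circ T^t$ agrees with $\Psi$ on the boundary of $\mathcal{D}$, so it
has a zero by Brouwer's theorem. At a zero of $\Psi$ in the sector,
$f\ge|y^+|^2+cs^\kappa\ge2|\eta|^{p_2}$. Hence the compact sets
$\mathcal{D}\cap T^{-t}\{f\ge2|\eta|^{p_2}\}$ are nonempty. They decrease by
lemma~\ref{lem:trap}, so they have a common point. Its iterates satisfy
(\ref{eq:trap}), and in particular all the steps are full. This is an orbit of
order $\kappa$.

For $\kappa=3,4$ take $\zeta=s$, $\varphi=s^\kappa$ and $\psi_*=1$, and omit
$\omega$ and $\varsigma$ throughout. The condition $p_1>3$, which served only
to control $\omega$, is then not needed.\qed

\subsection{Exact factorizations}

A {\em circuit} starts from input variables $\zeta$ and computes new variables
by gates
\[
z_3=z_2-z_1-\epsilon z_1z_2,\qquad\epsilon\in\{0,1\},
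\]
where $z_1,z_2$ are earlier variables, possibly equal. We assume that every
input is used. Some variables are declared outputs, and they form a polynomial
map $\mathcal{G}(\zeta)$. Gates produce zero and differences, hence sums and
products. So every polynomial map with integer coefficients and
$\mathcal{G}(0)=0$ is computed by a circuit.

\begin{lem}\label{lem:circ}
For a circuit with $J\ge1$ gates there are $P$ and $k\le\min\{m,n\}$, with
$m,n=O(J)$, and an exact factorization $x^*$ without dead slices, such that
\[
f=|y|^2+\psi(\zeta),\qquad\psi\asymp|\mathcal{G}|^2,
\]
in suitable analytic coordinates $(y,\zeta,w)$ near $0$ in $\cV$.
\end{lem}
{\bf Proof.} {\em The matrix.} We build a sum of rank one terms, ignoring the
normalization of $P$. Take a column for each variable $z$ of the circuit, a
row $o$, and for each gate $\iota$ two rows $\iota,\iota'$ and a column
$\iota$. Say that row $\iota$ reads $z_1$ and $z_3$, row $\iota'$ reads $z_2$,
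and row $o$ reads the outputs. With $e$ denoting unit vectors, take for each
$z$ the term $(\sum_{i\ {\rm reads}\ z}e_i)((1+z)e_z)^\top$. For each gate
introduce variables $\beta_1,\dots,\beta_4$ and the terms
\begin{align*}
&(1+\beta_2)e_{\iota'}(e_{z_2}+e_\iota)^\top,\qquad
(1+\beta_4)e_\iota(e_{z_3}+e_\iota)^\top,\\
&((1+\beta_1)e_\iota+e_{\iota'})(e_{z_1}+(1+\beta_3)e_\iota)^\top
&&\mbox{if }\epsilon=1,\\
&(1+\beta_1)e_\iota(e_{z_1}+e_\iota)^\top,\qquad
(e_\iota+e_{\iota'})((1+\beta_3)e_\iota)^\top&&\mbox{if }\epsilon=0.
\end{align*}
We call all these the main terms. Each variable occurs in exactly one entry of
one of their factors. Up to additive constants, the nonconstant entries of
their sum are the outputs and, for each gate,
\begin{equation}\label{eq:gate}
\beta_1+z_1,\quad\beta_2+z_2,\quad\beta_3+\beta_2,\quad
\beta_4+\beta_1+\beta_3+\epsilon\beta_1\beta_3,\quad z_3+\beta_4.
\end{equation}
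Setting these to zero determines $\beta_1,\dots,\beta_4,z_3$ successively, and
gives the equation of the gate.

Give each main term a new row and a new column, its {\em border}, and extend
its two factors by an entry $1$ there. Each variable then shows at one border
position $(i,j)$. For this position add a new row $\hat\imath$, a new column
$\hat\jmath$, and two rank one terms, positive exactly on
$\{i,\hat\imath\}\times\{j,\hat\jmath\}$, whose sum has rank two. We call this
pair a {\em mask}. Finally append, as one more term, a diagonal block of ones
large enough to make $k\le\min\{m,n\}$. The $k$ terms, with all variables
zero, are the slices of $(x^*)^2$, and $P$ is their sum.

\medskip\noindent{\em The supports.} Let $I_l\times J_l$ be the support of
term $l$. Every row of $P$ outside $I_l$ has a zero in $J_l$. For a mask use
the column $\hat\jmath$, and for the last block any of its columns. For a main
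term use its border column, unless the row is some $\hat\imath$. That row has
support $\{j,\hat\jmath\}$, whereas $J_l$ has at least two elements and does
not contain $\hat\jmath$. Likewise every column outside $J_l$ has a zero in
$I_l$.

Let $y^0$ consist of the coordinates $p_i$, $i\notin I_l$, and $q_j$,
$j\notin J_l$, of subsection~\ref{sub:chart}. By what we just proved,
$\sum_{P(ij)=0}Q(ij)\asymp|y^0|^2$. Setting $y^0=0$ changes $Q$ by
$O(|y^0|^2)$, into $\tilde Q$ say. Hence $f\asymp|y^0|^2+|\tilde Q-P|^2$.

\medskip\noindent{\em The coordinates.} On $\{y^0=0\}$ a main term is
parametrized by its border entries. Those at masked positions, minus one,
define the variables $z$ and $\beta$. The sum map of a mask is a submersion.
So the mask is parametrized by the four entries of $\tilde Q-P$ on its support
and by two further coordinates, on which $\tilde Q$ does not depend. The
latter, for all masks, form $w$. Let $y^1$ collect these entries of
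$\tilde Q-P$, the deviations of the unmasked border entries, and the local
coordinates of the last block.

The entries of $\tilde Q-P$ in the borders, the masks and the last block
together have norm $\asymp|y^1|$. Up to $O(|y^1|)$, the others are zero, the
outputs, or the expressions (\ref{eq:gate}). By their triangular form, the
expressions (\ref{eq:gate}) can replace all variables but the inputs, as
coordinates $y^2$. The outputs are then $\mathcal{G}(\zeta)+O(|y^2|)$. We
conclude that
\begin{equation}\label{eq:comp}
f\asymp|y^0|^2+|y^1|^2+|y^2|^2+|\mathcal{G}(\zeta)|^2.
\end{equation}
The Hessian in $(y^0,y^1,y^2)$ is thus positive definite. Eliminating these
variables gives $f=|y|^2+\psi$, where $\psi$ is the minimum over them, so that
$\psi\asymp|\mathcal{G}|^2$. Since $f$ is even in $y^0$, the unique minimizer
has $y^0=0$. There $f$ does not depend on $w$, and so neither does $\psi$.\qed

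\begin{prop}\label{prop:exact}
For $\kappa=4$ and for every rational $\kappa\ge6$ there are $P$,
$k\le\min\{m,n\}$ and a nonempty open set of initial values whose orbits have
order $\kappa$ and satisfy $Q^\infty=P$. For $\kappa=2^{J+1}$ one can take
$m,n=O(J)$.
\end{prop}
{\bf Proof.} We use lemma~\ref{lem:circ}, and then lemma~\ref{lem:trap} with
$\eta=(y,\zeta)$. Since $f\ge0$, all steps from points with $f>0$ are moves.

If $\kappa$ is an even integer, take $\zeta=s$, $\mathcal{G}=-s^{\kappa/2}$
and $\Omega=\{s>0\}$. For $\kappa=2^{J+1}$ this requires $J$ gates, each with
$z_1=z_2$ and $\epsilon=1$. Otherwise write $\kappa=4+2a/b$ with integers
$a\ge b+2$, not necessarily coprime. Let
$\zeta=(s,s\gamma_1,\dots,s\gamma_a)$, let $\mu_j$ be as before, and put
\begin{align*}
\mathcal{G}&=s^2(\mu_2,\dots,\mu_a,\ \gamma_{b+1}-s\gamma_1,\ \gamma_a),\\
\Omega&=\{s>0,\ \max_j|\gamma_j|<1,\ \tfrac12<\gamma_1s^{-1/b}<2\}.
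\end{align*}
This $\mathcal{G}$ is a polynomial map in $\zeta$ with integer coefficients.
In this case we choose $p_1>4+2(b+1)/b$.

On $\Omega$ we have $|\zeta|\asymp s$ and $|\mathcal{G}|\ge cs^{\kappa/2}$, in
the second case by (\ref{eq:gam}) with $j=a$. So $f\ge2|\eta|^{p_2}$ on
$\Omega$ near the origin. At a point of $\Omega$ with $f<2|\eta|^{p_1}$ we
have $|\eta|\asymp s$, and the step has length $O(s^{p_1/2})$. In the first
case it clearly stays in $\Omega$. In the second case
$\mathcal{G}=o(s^{3+1/b})$, so (\ref{eq:gam}) gives
\[
\gamma_j=\gamma_1^j+o(s^{1+1/b}),\qquad
\gamma_1^{b+1}-s\gamma_1=o(s^{1+1/b}).
\]
Hence $\gamma_1s^{-1/b}=1+o(1)$ and $\gamma_j=o(1)$. The step has length
$o(s^3)$, so again it stays in $\Omega$.

Every orbit starting in $\cK\cap\Omega\cap\{f<2|\eta|^{p_1}\}$, close to the
origin, therefore satisfies (\ref{eq:trap}) at all times. It has order
$\kappa$, and $f\to0$. This set of starting points is open. To see that it is
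nonempty, take $y^0,y^1,y^2,w$ equal to zero, $s$ small, and in the second
case $\gamma_j=s^{j/b}$. This point lies in $\Omega$ and in the closure of
$\cK$, and it has $f\asymp s^\kappa$ by (\ref{eq:comp}). Normalizing the
starting points does not change the later iterates, and gives an open set of
pairs $(Q_-^0,Q_+^0)$.\qed

\noindent{\bf Proof of theorem~\ref{thm:main}.} By section~\ref{sec:conv}, an
orbit with exponent $\alpha$ has rational order $\kappa=2+1/\alpha\ge3$. Part
(i) follows from propositions~\ref{prop:gap} and~\ref{prop:two}, part (ii)
from propositions~\ref{prop:gap} and~\ref{prop:exact}, and part (iii) from
propositions~\ref{prop:den} and~\ref{prop:exact}.\qed

\begin{remark}
{\em The orbits of subsection~\ref{sub:two} start in a symmetric family. We do
not determine which exponents above $\frac14$, other than $\frac12$, can occur
on a set of initial values of positive measure. The two bounds in (iii) are
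both singly exponential, but they do not match. If $\alpha_N$ is the smallest
exponent with $m,n,k\le N$, they give
$cN\le\log(1/\alpha_N)\le CN^2\log N$ for large $N$.}
\end{remark}

\end{document}
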